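# Sharp Limits on Feasibility Guaranteed Traffic Merging with Barrier Functions Polynomial in Speed

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feasibility guarantees for merging control with Control Barrier Functions (CBFs) have a price: a vehicle must enter the control zone well behind its predecessor, or be slower than it. In the guarantee of Xu, Xiao and Cassandras, this price decays as $1/L$ with the zone length $L$. We determine how small it can be for double-integrator vehicles with common limits and a single merging barrier of the form "gap minus required spacing". The required spacing may depend on position in any $C^1$ way. In speed, it is a nondecreasing polynomial of degree $d$ that lies between the rear-end spacings for the minimum and the current speed. For $d=1$ we find the exact trade-off, which is attained by an exponential time headway. For general $d$ there is a threshold at the braking distance $L_0$. Below it, the price is bounded away from zero uniformly in $d$. Above it, the optimal price is $\exp(-\Theta(d(L/L_0-1)))$ up to factors polynomial in $d$, and we identify the constant in the exponent as $d,L\to\infty$. The matching barriers come with a continuous-time feasibility guarantee that includes both speed limits. For $d>1$ they use a sufficiently steep CBF for the minimum speed.

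## I. INTRODUCTION

Merging roads are a major source of congestion and a natural place to coordinate Connected and Automated Vehicles (CAVs) [2]. The decentralized optimal merging problem can be solved explicitly [3], but the solution is expensive to compute when constraints are active. The Optimal Control with Control Barrier Functions (OCBF) method [4] instead tracks the unconstrained optimum through Quadratic Programs (QPs), in which CBFs [5] enforce safety. Under bounded braking these QPs may have no solution. Building on [6], Xu, Xiao and Cassandras [1] proved that one extra constraint per CBF keeps them feasible.

The safe merging constraint applies only at the end of the Control Zone (CZ), so it must be extended to the whole zone before it can serve as a CBF. The usual device is a time headway that grows linearly from zero to the reaction time $\varphi$. Any increasing profile could be used, as noted in [7], but the linear one is adopted in [1], [7], [8] and in recent work [9]. With this choice, [1] requires a CAV entering at speed $v$ to be slower than its predecessor on the other road by $\varphi v^2/L$, however large the gap. The QPs in [1] also omit the speed limits.

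Other methods derive barriers from braking distances [5], [10] or from the flow of a backup controller [11]. The resulting barriers are generally not polynomial. Barriers that are affine in the gap and polynomial in the speeds are also synthesized numerically [12]. To our knowledge, no lower bound is known on how conservative such a barrier must be for a merging constraint.

This paper gives such bounds and shows that they are attained. Let speeds lie in $[m,V]$, let $a$ be the maximum deceleration, and set

$$
L_0=\frac{V^2-m^2}{2a},\qquad \lambda_1=\frac{a}{V(V-m)},\qquad \Lambda=\frac{8a}{(V-m)(3V+m)}. \tag{1}
$$

The *price* of a barrier is a normalized sum of the spacing it demands at entry and the speed advantage of the predecessor that it needs on its boundary. The barrier of [1], with $m=0$, has price $2L_0/L$. Let $\epsilon_d(L)$ be the least price in the class of monotone, bounded spacing policies of degree $d$ defined in Section III. We prove the following.

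1. $\epsilon_1(L)=e^{-\lambda_1L}$. The guarantee of [1] can thus be improved exponentially without changing the form of its barrier, and no further.
2. If $L<L_0$, then $\epsilon_d(L)$ is bounded below independently of $d$. If $L=(1+w)L_0$ with $w\ge0$, then $10^{-3}d^{-2}e^{-34dw}\le\epsilon_d(L)\le530\,d^2e^{-dw/800}$.
3. $\ln(1/\epsilon_d(L))\sim\Lambda dL$ as $d,L\to\infty$.

The lower bounds hold for every class $\mathcal K$ function. For $L>L_0$ they limit this class of barriers, and they need not hold for non-polynomial barriers or for combinations of several.

Section II states the merging problem and Section III defines the price. Section IV proves the feasibility guarantee and the bounds. Section V gives numerical examples.

## II. PROBLEM FORMULATION AND APPROACH

We use the model of [1]. Two single-lane roads, each with a CZ of length $L$, meet at a Merging Point (MP). CAVs cross the MP in their order of arrival. A CAV at distance $x$ from the entry obeys

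$$
\dot x=v,\qquad \dot v=u .
$$

A hat marks the variables of a vehicle that it must follow, and $z=\hat x-x$ is the gap. Fix $\varphi>0$ and $\delta\ge0$.

**Constraint 1** (Rear-end safety): For the preceding CAV on the same road, $z\ge\delta+\varphi v$ at all times.

**Constraint 2** (Safe merging): If the previous CAV in the crossing order is on the other road, then $z\ge\delta+\varphi v$ when $x=L$.

**Constraint 3** (Vehicle limitations): $m\le v\le V$ and $-a\le u\le u_{\max}$, where $0\le m<V$ and $a,u_{\max}>0$.

Throughout, we write $W=V-m$ and $p=(v-m)/W$. From (1),

$$
\lambda_1L_0\ge\tfrac12,\qquad \Lambda L_0\le2 . \tag{2}
$$

We impose Constraint 3 through

$$
-B(v)\le u\le\min\{u_{\max},\,k_v(V-v)\},\qquad k_v>0. \tag{3}
$$

Here $B$ is a *braking function*: it is $C^1$, concave and nondecreasing on $[m,V]$, with $B(m)=0$ and $B(V)=a$. The left inequality in (3) combines the braking limit with a CBF constraint for $v\ge m$. Concavity gives

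$$
B(v)\ge B'(v)(v-m),\qquad B(v)\ge ap\ge\lambda_1v(v-m). \tag{4}
$$

**Assumption 1:** All CAVs use the same $B$. A vehicle that is being followed satisfies $\hat v\in[m,V]$ and $\hat u\ge-B(\hat v)$, including after the MP, and communicates $\hat u$.

This is the common braking assumption of [1], extended to the minimum speed.

**Assumption 2:** Trajectories are absolutely continuous and satisfy the QP constraints at almost every time.

This replaces the assumption in [1] that the time step is small enough for forward invariance. We do not treat sampling effects.

## III. CONTROL BARRIER FUNCTION CONTROLLER AND ITS PRICE

A *spacing policy* is a $C^1$ function $D$ on $[0,L]\times[m,V]$ such that

$$
D_v\ge0,\qquad \delta+\varphi m\le D(x,v)\le\delta+\varphi v,\qquad D(L,v)=\delta+\varphi v. \tag{5}
$$

It has *degree $d$*, where $d\ge1$, if each $D(x,\cdot)$ is a polynomial of degree at most $d$.

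The upper limit in (5) says that a vehicle on the other road never needs more room than one on the same road. When $m>0$ the lower limit is unavoidable, because the gap cannot grow behind a predecessor that holds speed $m$. When $m=0$ it is the standstill spacing kept in [1].

The barrier is $b=z-D(x,v)$, and its CBF constraint is

$$
\hat v-v-vD_x-D_vu+\gamma(b)\ge0 \tag{6}
$$

for a class $\mathcal K$ function $\gamma$. The OCBF controller minimizes a quadratic tracking cost subject to (3), to (6) for each active barrier, and to a soft Lyapunov constraint. Neither the cost nor the soft constraint affects feasibility. Define

$$
G(x,v)=vD_x(x,v)-B(v)D_v(x,v).
$$

**Lemma 1:** At a state with $b=0$, constraints (3) and (6) have a common solution if and only if $\hat v-v\ge G(x,v)$.

**Proof:** Since $D_v\ge0$, the left side of (6) is largest at $u=-B(v)$. There it equals $\hat v-v-G$. ∎

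Suppose a guarantee admits the states with $b\ge0$ that satisfy some further conditions not involving $z$, as in [1]. By Lemma 1, these conditions must imply $\hat v-v\ge G$, whatever their number or form. We therefore define the *speed deficit* $g$, the *entry spacing* $s$ and the *price* $\epsilon$ by

$$
g=\max\{0,\max G\},\qquad s=D(0,V)-\delta-\varphi m,\qquad \epsilon=\frac{s}{\varphi W}+\frac{g}{\varphi a}.
$$

Imposing the rear-end constraint throughout the CZ gives $g=0$ and $\epsilon=1$. Let $\epsilon_d(L)$ be the infimum of $\epsilon$ over all policies of degree $d$ and all braking functions.

The setting of [1] corresponds to $m=0$, $B\equiv a$ and $D=\delta+\varphi xv/L$. Then $G=\varphi(v^2-ax)/L$, and the condition maintained in [1] is exactly $\hat v-v\ge G$. It is thus the weakest gap-independent condition for that barrier, and its price is $V^2/(aL)$. The lower bounds in Theorems 2 and 3 use only $0\le B\le a$, so they also cover $B\equiv a$.

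## IV. LIMITS OF FEASIBILITY GUARANTEED OCBF

### A. Feasibility Constraints

Following [1], we attach a function $b_\eta$ to each barrier. We consider two cases.

- **(a)** $D=\delta+\varphi m+\Phi(x)(v-m)$, where $\Phi\in C^2$, $\Phi'\ge0$ and $\Phi''\le\lambda_1\Phi'$. Set $b_\eta=\hat v-v-G$. The rear-end barrier is the case $\Phi\equiv\varphi$.
- **(b)** $D$ is any policy with $g=0$. Set $b_\eta=\hat v-v$.

Take $\gamma(b)=kb$ with any $k>0$, and add to the QP the constraint

$$
\dot b_\eta+k_\eta b_\eta\ge0,\qquad k_\eta\ge B'(m). \tag{7}
$$

**Theorem 1:** Under Assumptions 1 and 2, let each barrier of a CAV be of type (a) or (b). Suppose that at entry $v\in[m,V]$, and $b\ge0$ and $b_\eta\ge0$ for each barrier. Then the QP with (3), (6) and (7) is feasible throughout the CZ, and Constraints 1–3 hold.

**Proof:** Under Assumption 2, Grönwall's inequality preserves $b\ge0$, $b_\eta\ge0$ and $v\in[m,V]$. These imply Constraints 1–3. It remains to show that $u=-B(v)$ satisfies all the constraints at such a state.

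It satisfies (3). It also gives $\dot b=\hat v-v-G\ge0$ in both cases, so (6) holds. By Assumption 1 and concavity,

$$
\hat u-u\ge B(v)-B(\hat v)\ge-B'(v)(\hat v-v). \tag{8}
$$

In case (b) this proves (7).

In case (a), put $\tilde v=v-m$, so that $G=\Phi'v\tilde v-\Phi B$. Under $u=-B$,

$$
\dot G=\Phi''v^2\tilde v-\Phi'(2v+\tilde v)B+\Phi B'B .
$$

Substituting $\hat v-v=b_\eta+G$ in (8) and using $\Phi''\le\lambda_1\Phi'$, we obtain

$$
\dot b_\eta\ge-B'b_\eta+\Phi'\big[(2v+\tilde v)B-vB'\tilde v-\lambda_1v^2\tilde v\big].
$$

By (4), the bracket is at least $\tilde vB\ge0$. Hence (7) holds. ∎

Case (b) forbids the CAV to be faster than its predecessor. This can be relaxed by the usual braking-distance term [5], [10]. Take $k\ge B'(m)$ and

$$
b_\eta=b-S(v)+S(\hat v),\qquad S(v)=\int_m^v\frac{y-m}{B(y)}\,dy .
$$

Under $u=-B(v)$ we have $\dot b_\eta\ge-G\ge0$. If $v>\hat v$, then $S'\ge1/B'(m)$ gives $kb\ge v-\hat v$, so (6) still holds.

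### B. Policies of Degree One

By (5), every policy of degree one has the form $D=\delta+\varphi m+\Phi(x)(v-m)$ with $\Phi(L)=\varphi$.

**Theorem 2:** Every policy of degree one satisfies

$$
\Phi(0)+\frac ga\ge\Big(\varphi+\frac ga\Big)e^{-\lambda_1L}. \tag{9}
$$

Let $g_0=a\varphi/(e^{\lambda_1L}-1)$. For each $g\in[0,g_0]$ and each braking function, the headway

$$
\Phi(x)=\Big(\varphi+\frac ga\Big)e^{-\lambda_1(L-x)}-\frac ga \tag{10}
$$

has deficit $g$, attains equality in (9), and is of type (a). In particular, $\epsilon_1(L)=e^{-\lambda_1L}$.

**Proof:** The inequality $G(x,V)\le g$ gives $\Phi'VW\le a\Phi+g$. Equivalently, $(\Phi+g/a)'\le\lambda_1(\Phi+g/a)$. Integration yields (9).

For (10), we have $0\le\Phi\le\varphi$, $\Phi'=\lambda_1(\Phi+g/a)$ and $\Phi''=\lambda_1\Phi'$. By (4),

$$
G=\Phi\big(\lambda_1v(v-m)-B\big)+g\,\frac{v(v-m)}{VW}\le g,
$$

with equality at $v=V$. Finally, $\epsilon=(\Phi(0)+g/a)/\varphi$, and (9) shows that its least value is attained at $g=0$. ∎

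For $m=0$ and $g=g_0$, the entry conditions in Theorem 1 are $z\ge\delta$ and $\hat v-v\ge g_0v^2/V^2$. Since $g_0<\varphi V^2/L$, they are strictly weaker than those of [1] at every positive speed. For $g=0$, a CAV may enter at the speed of its predecessor.

### C. Lower Bounds for Every Degree

We first absorb the deficit into the policy. Put

$$
F(x,v)=\frac{D(x,v)-\delta-\varphi m}{\varphi W}+\frac{g}{\varphi a}\,p .
$$

This function has degree at most $d$ in $v$. From (5) and $vD_x\le aD_v+g$,

$$
vF_x\le aF_v,\quad F_v\ge0,\quad 0\le F\le1+\epsilon,\quad F(0,v)\le\epsilon,\quad F(L,v)\ge p. \tag{11}
$$

In particular, $F$ is nonincreasing in $x$ along each braking parabola $v^2+2ax=\text{const}$.

To bound the growth of $F$, we use the weight $e^{-Q}$, where $Q(v)=\lambda v^2/(2a)$ and $\lambda>0$. Let $c=(V+m)/2$ and $r=W/2$. For $v=c+r\cos\vartheta$,

$$
Q=Q_0+Q_1\cos\vartheta+Q_2\cos2\vartheta,\qquad Q_1=\frac{\lambda cr}{a},\quad Q_2=\frac{\lambda r^2}{4a},
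$$

where $Q_0$ is a constant. A direct calculation gives

$$
Q_1+2Q_2=\lambda/\Lambda. \tag{12}
$$

The next lemma is a special case of the Mhaskar–Saff inequality [13]. We include a proof.

**Lemma 2:** Let $\lambda=\Lambda d$, and let $P$ be a polynomial of degree at most $d$. Then the maximum of $|P|e^{-Q}$ over $[m,\infty)$ is attained in $[m,V]$.

**Proof:** The function

$$
H(\zeta)=\zeta^{-d}P\Big(c+\frac r2(\zeta+\zeta^{-1})\Big)\exp\big(-Q_0-Q_1\zeta^{-1}-Q_2\zeta^{-2}\big)
$$

is analytic for $|\zeta|\ge1$, including at infinity. On the unit circle, $|H|$ takes the values of $|P|e^{-Q}$ on $[m,V]$. For $v=c+r\cosh\tau$ with $\tau>0$,

$$
|P(v)|e^{-Q(v)}=|H(e^\tau)|\exp\big(d\tau-Q_1\sinh\tau-Q_2\sinh2\tau\big).
$$

The exponent is nonpositive by (12). The maximum modulus principle completes the proof. ∎

**Lemma 3:** Let $F\ge0$ be $C^1$ on $[0,L]\times[m,V]$ and a polynomial of degree at most $d$ in $v$. Suppose that $vF_x\le a\max\{F_v,0\}$ and $F(L,v)\ge p$. If $m=0$, suppose also that $F_v\ge0$. Then

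$$
\max_vF(0,v)\ge e^{-2}d^{-1}e^{-\Lambda dL}.
$$

**Proof:** If $m=0$, we may assume $F_v>0$: replace $F$ by $F+\sigma v$ and let $\sigma\downarrow0$ at the end.

Take $\lambda=\Lambda d$, and let $N(x)=\max_{v\in[m,V]}F(x,v)e^{-Q(v)}$, attained at $v^*$. By Lemma 2, $v^*$ is also a maximizer over $[m,\infty)$. The derivative of $Fe^{-Q}$ in $v$ is therefore nonpositive there, even when $v^*=V$. That is,

$$
aF_v(x,v^*)\le\lambda v^*F(x,v^*).
$$

This excludes $v^*=0$, so the hypothesis gives $F_x(x,v^*)\le\lambda F(x,v^*)$.

The function $N$ is Lipschitz. At an interior point $x$ where it is differentiable, $N'(x)=F_x(x,v^*)e^{-Q(v^*)}$, because $N-F(\cdot,v^*)e^{-Q(v^*)}$ has a minimum at $x$. Hence $N'\le\lambda N$ almost everywhere, and $N(L)\le e^{\lambda L}N(0)$.

We have $N(0)\le e^{-Q(m)}\max_vF(0,v)$. At $v=m+W/d$, we have $F(L,v)\ge1/d$ and $Q(v)-Q(m)\le\Lambda L_0\le2$. Thus $N(L)\ge d^{-1}e^{-2}e^{-Q(m)}$, and the claim follows. ∎

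**Theorem 3:** The price of every policy of degree $d$ satisfies:

1. $\epsilon\ge e^{-2}d^{-1}e^{-\Lambda dL}$ for all $L$;
2. $\epsilon\ge(\sqrt{V^2-2aL}-m)/W>0$ if $L<L_0$;
3. $\epsilon\ge10^{-3}d^{-2}e^{-34dw}$ if $L=(1+w)L_0$ with $w\ge0$.

**Proof:** Part 1 follows from (11) and Lemma 3. For part 2, follow the braking parabola from $(0,V)$ to $x=L$.

If $w\ge1/16$, part 3 follows from part 1, since $\Lambda L\le2(1+w)\le34w$. We may therefore assume $w<1/16$, and also $\epsilon\le1$. Set

$$
\sigma=\frac1{16d},\qquad v_\sigma=m+\sigma W,\qquad \tau=4(\sigma+w)\le\frac12 .
$$

Define $x$ by $c^2+2ax=v_\sigma^2+2aL$. Then $x\in[0,L]$, because $m\le v_\sigma\le c\le V$ and $L\ge L_0$. Following the parabola from $(x,c)$ to $(L,v_\sigma)$ gives $F(x,c)\ge\sigma$.

Now let $m\le v\le c-\tau r$. Then

$$
v^2\le c^2-\tau cr=c^2-(\sigma+w)(V^2-m^2).
$$

Since $v_\sigma^2\le m^2+\sigma(V^2-m^2)$, this yields $v^2+2ax\le V^2$. The parabola through $(x,v)$ thus starts at the entry with speed at most $V$, so $F(x,v)\le\epsilon$.

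The product $h(y)=F(x,c+ry)F(x,c-ry)$ is a polynomial of degree at most $d$ in $y^2$. It satisfies $0\le h\le2\epsilon$ for $\tau\le y\le1$. A polynomial of degree at most $d$ that is bounded by one on $[-1,1]$ is bounded by $|T_d|$ on the rest of the real line, where $T_d$ is the Chebyshev polynomial [14]. Applying this on the interval $y^2\in[\tau^2,1]$ gives

$$
\sigma^2\le h(0)\le2\epsilon\,T_d\Big(\frac{1+\tau^2}{1-\tau^2}\Big)\le2\epsilon\Big(\frac{1+\tau}{1-\tau}\Big)^d\le2\epsilon\,e^{9d\tau/4}.
$$

Hence $\epsilon\ge(512e^{9/16})^{-1}d^{-2}e^{-9dw}$, which implies part 3. ∎

When $m>0$, the first bound extends to barriers that also use the speed of the predecessor, as in the polynomial template of [12]. The inequalities on $D$ itself in (5) are not needed.

**Corollary 1:** Let $m>0$ and $b=z-D(x,v,\hat v)$. Suppose $D$ is $C^1$ and a polynomial of total degree at most $d$ in $(v,\hat v)$, with $D_v\ge0$ and $D(L,v,v)\ge\delta+\varphi v$. Suppose that $\dot b+\gamma(b)\ge0$ is compatible with (3) at every state with $b=0$ and for every $\hat u$ allowed by Assumption 1. Then

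$$
\max_vD(0,v,v)\ge\delta+\varphi m+\varphi We^{-2}d^{-1}e^{-\Lambda dL}.
$$

**Proof:** Let $F(x,v)=(D(x,v,v)-\delta-\varphi m)/(\varphi W)$. Compatibility at $\hat v=v$ and $\hat u=-B(v)$ gives $vF_x\le B(v)F_v$. So $F$ is nonincreasing along solutions of $dv/dx=-B(v)/v$. These remain in $[m,V]$ up to $x=L$, where $F\ge p\ge0$. Hence $F\ge0$ everywhere, and Lemma 3 applies. ∎

### D. Matching Policies

We build policies from pieces. A *profile* of length $\ell$ and ratio $\rho\in(0,1]$ is a function $F$ on $\mathbb R\times[m,V]$ with the following properties:

- $F$ is a polynomial of degree at most $d$ in $v$, whose coefficients are piecewise $C^1$ in $x$ with finitely many pieces.
- $F=\rho p$ for $x<0$, and $F=p$ for $x>\ell$.
- $0\le F\le p$ and $F_v\ge0$.
- $vF_x\le aF_v$ on each piece, and $F(x^+,\cdot)\le F(x^-,\cdot)$ at each breakpoint.

The *linear profile* $e^{-\lambda_1(\ell-x)}p$ on $[0,\ell]$ has ratio $e^{-\lambda_1\ell}$. The ratio of any profile can be raised, up to one, by a downward jump at $x=0$. Profiles can also be concatenated: $\rho_2F_1$ followed by $F_2$ has length $\ell_1+\ell_2$ and ratio $\rho_1\rho_2$.

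**Lemma 4:** Suppose a profile has length $\ell<L$ and ratio $\rho$. For every $\sigma\in(0,1)$, there are a braking function and a policy of degree $d$ with $g=0$ and $\epsilon\le\rho+\sigma$.

**Proof:** Convolve $F$ in $x$ with a smooth probability density supported in $(0,L-\ell)$, and call the result $\tilde F$. The inequality $vF_x\le aF_v$ holds in the sense of distributions, so it holds pointwise for $\tilde F$. The degree, the monotonicity in $v$ and the bounds are preserved. Moreover, $\tilde F(0,v)=\rho p$ and $\tilde F(L,v)=p$. Set

$$
E=(1-\sigma)\tilde F+\sigma e^{-\lambda_1(L-x)}p .
$$

Then $vE_x\le aE_v$, and $E_v$ has a positive lower bound on $[0,L]\times[m,V]$. Since $E_x(x,m)=0$, we also have $vE_x\le\kappa(v-m)E_v$ for some $\kappa\ge a/W$. The braking function

$$
B(v)=a-a\max\{0,\,1-\kappa(v-m)/a\}^2
$$

is at least $\min\{a,\kappa(v-m)\}$. Hence $D=\delta+\varphi m+\varphi WE$ has $G\le0$ and $\epsilon=E(0,V)\le\rho+\sigma$. ∎

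The first construction composes a classical polynomial approximation of a step (cf. [15]) with a quantity that is conserved under braking.

**Lemma 5:** For $0<w\le1$, there is a profile of length at most $(1+3w/4)L_0$ and ratio at most $530w^{-2}e^{-dw/20}$.

**Proof:** For $d<3$ the bound exceeds one, and $F\equiv p$ suffices. Otherwise, put $\omega=w/5$ and $n=\lfloor(d-3)/8\rfloor$, and define

$$
J(\xi)=T_n\Big(\frac{1+\omega^2-2\xi^2}{1-\omega^2}\Big)^2,\qquad \Psi(\xi)=\frac{\int_{-1}^\xi J}{\int_{-1}^1J}.
$$

For $\omega\le|\xi|\le1$ we have $J\le1$. For $|\xi|\le\omega/2$, the argument of $T_n$ is at least $1+3\omega^2/2\ge\cosh\omega$, so $J\ge e^{2n\omega}/4$. Therefore $\Psi$ is nondecreasing, $\Psi(-\omega)\le\rho$ and $\Psi(\omega)\ge1-\rho$, where

$$
\rho=4\omega^{-1}e^{-2n\omega}\le33w^{-1}e^{-dw/20}.
$$

If $\rho>w/16$, the claimed bound again exceeds one. Assume $\rho\le w/16$. For $0\le x\le(1+w/2)L_0$, set

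$$
F=p\,\Psi(\xi),\qquad \xi=\frac{x+(v^2-m^2)/(2a)}{(1+w/4)L_0}-1\in[-1,1].
$$

The degree of $F$ in $v$ is at most $8n+3\le d$. Since $v\xi_x=a\xi_v$, we have $aF_v-vF_x=a\Psi/W\ge0$. Also $0\le F\le p$ and $F_v\ge0$.

At $x=0$, we have $\xi\le-\omega$, so $F\le\rho p$. At the right end, $\xi\ge\omega$, so $F\ge(1-\rho)p$. Continue with the linear profile of length $wL_0/4$. By (2), its ratio is at most $e^{-w/8}\le1-w/16\le1-\rho$, so the jump is downward. The result is a profile of ratio $\rho$. ∎

Take the better of Lemma 5 with $w=1$ and the linear profile of length $7L_0/4$. Since $\min\{530e^{-d/20},e^{-7/8}\}\le e^{-d/200}$, we obtain for every $d$ a *standard profile* of length at most $7L_0/4$ and ratio $e^{-d/200}$.

The second construction attains the rate in Lemma 3. It places zeros according to a prescribed logarithmic potential, a standard technique in weighted approximation [16].

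**Lemma 6:** For each $\mu\in(0,1)$ there is $d_0(\mu)$ with the following property. For $d\ge d_0$ and $\lambda=\mu\Lambda d$, some polynomial $R$ of degree at most $d-1$ is positive on $[m,V]$ and satisfies

$$
aR'(v)\ge\lambda vR(v)\ \text{ on }[m,V],\qquad R(V)\le e^{4d}R(m).
$$

**Proof:** Fix $\tau>0$ with $\mu e^{2\tau}<1$, and let $n=\lceil\mu e^{2\tau}d/2\rceil$. By (12), $Q_1+2Q_2=\mu d$. Hence

$$
\nu(\alpha)=\frac1{2\pi}\big(2n-Q_1e^\tau\cos\alpha-2Q_2e^{2\tau}\cos2\alpha\big)
$$

is a nonnegative density of mass $n$ on $[0,\pi]$.

Use the variable $y=(v-c)/r=\cos\vartheta$, and let $h(y,\alpha)=\ln|y-\cosh(\tau+i\alpha)|^2$. This function is smooth on $[-1,1]\times[0,\pi]$. The factorization

$$
\cosh\zeta-\cos\vartheta=\tfrac12e^\zeta(1-e^{-\zeta+i\vartheta})(1-e^{-\zeta-i\vartheta})
$$

gives

$$
h=2\tau-2\ln2-4\sum_{j\ge1}\frac{e^{-j\tau}}j\cos j\alpha\,\cos j\vartheta .
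$$

By orthogonality, $\int_0^\pi h\,\nu\,d\alpha=Q_1\cos\vartheta+Q_2\cos2\vartheta+\text{const}$, which equals $Q$ up to a constant.

Divide $[0,\pi]$ into $n$ intervals of $\nu$-mass one, and choose a point $\alpha_j$ in each. The polynomial $R_0=\prod_j|y-\cosh(\tau+i\alpha_j)|^2$ has degree $2n$ and is positive on $[-1,1]$. On each interval, $h_y(y,\alpha_j)$ differs from the $\nu$-average of $h_y$ by at most the variation of $h_y$ there. Summing over the intervals,

$$
\Big|\frac{d}{dy}(\ln R_0-Q)\Big|\le\int_0^\pi|h_{y\alpha}|\,d\alpha\le\frac K4,
$$

where $K$ is an integer that depends only on $\tau$. For $R=(3+y)^KR_0$, it follows that

$$
0\le\frac d{dy}(\ln R-Q)\le\frac{3K}4 .
$$

The left inequality is $aR'\ge\lambda vR$. The degree of $R$ is $2n+K$, which is at most $d-1$ for large $d$. The right inequality and (2) then give $\ln(R(V)/R(m))\le3K/2+\lambda L_0\le4d$. ∎

**Theorem 4:** The following bounds hold, even if the infimum defining $\epsilon_d$ is restricted to policies with $g=0$, to which Theorem 1 applies.

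1. If $L=(1+w)L_0$ with $w\ge0$, then $\epsilon_d(L)\le530\,d^2e^{-dw/800}$.
2. If $\mu\in(0,1)$, $d\ge d_0(\mu)$ and $L>1400L_0$, then $\epsilon_d(L)\le e^{-\mu\Lambda d(L-1400L_0)}$.

**Proof:** For part 1, the bound exceeds one when $w<1/d$. For $1/d\le w\le1$, apply Lemmas 4 and 5. For $w>1$, concatenate $\lfloor(1+w)/2\rfloor\ge w/4$ standard profiles. Their total length is less than $L$, so Lemma 4 applies.

For part 2, take $R$ and $\lambda$ from Lemma 6, and let $0<\ell<L-1400L_0$. On $[0,\ell]$, set

$$
F=e^{-\lambda(\ell-x)}\,p\,\frac{R(v)}{R(V)} .
$$

Since $R$ is nondecreasing, $0\le F\le e^{-\lambda(\ell-x)}p$. Moreover, $aF_v\ge\lambda vF=vF_x$. At $x=\ell$ we have $F\ge e^{-4d}p$. We can therefore continue with 800 standard profiles, whose combined ratio is $e^{-4d}$ and whose total length is at most $1400L_0$. This gives a profile of length less than $L$ and ratio $e^{-\lambda\ell}$. Apply Lemma 4 and let $\ell\uparrow L-1400L_0$. ∎

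Combining Theorem 3(1) with Theorem 4(2) and letting $\mu\uparrow1$ gives the sharp constant.

**Corollary 2:** Fix $a$, $m$ and $V$. As $d$ and $L$ both tend to infinity, at any relative rate,

$$
\frac{\ln(1/\epsilon_d(L))}{dL}\longrightarrow\frac{8a}{(V-m)(3V+m)} .
$$

## V. NUMERICAL EXAMPLES

The values below are computed from the formulas above. We use $L=400$ m, $a=2$ m/s² and $\varphi=1.8$ s, as in [1].

### A. Choice of Time Headway

Take $m=0$. The table compares the linear headway with the two extreme members of (10). By Theorem 2, no policy of degree one improves on either of the last two columns.

| $V$ (m/s) | Deficit, linear headway (m/s) | Least deficit with $\Phi(0)=0$ (m/s) | Least $\Phi(0)$ with no deficit (s) |
|---|---|---|---|
| 15 | 1.01 | 0.11 | 0.05 |
| 20 | 1.80 | 0.56 | 0.24 |
| 30 | 4.05 | 2.51 | 0.74 |

At $V=20$ m/s and $\Phi(0)=0$, reducing the deficit to $0.1$ m/s takes a CZ of 7200 m with the linear headway. With (10) it takes about 722 m, and no headway profile achieves it in a shorter zone.

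### B. Positive Minimum Speed

Take $m=5$ m/s. A CAV entering with $z=\delta$, $v=5$ m/s and $\hat v=5.1125$ m/s satisfies the entry conditions of [1]. If the predecessor brakes at rate $a$ to 5 m/s and stays there, the gap grows by less than 0.01 m under any control with $v\ge m$. Constraint 2 requires it to grow by at least 9 m.

The entry conditions of [1] therefore cannot be kept once a positive minimum speed is imposed. Theorem 1 covers this case because its policies include the spacing $\varphi m$ from the start.

## VI. CONCLUSION

We have determined how far the feasibility guarantee of [1] can be improved with a single monotone barrier that is polynomial in speed and satisfies (5). In degree one, an exponential headway is exactly optimal and remains feasible under both speed limits in continuous time. Higher degree increases the exponent linearly once the CZ is longer than the braking distance, with asymptotic constant $\Lambda$.

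Apart from $\lambda_1$ and $\Lambda$, the constants in our bounds are not optimized. The exact decay rate for a fixed degree $d\ge2$ remains open, as do the corresponding limits for sampled controllers and for vehicles with different braking capabilities.
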